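# Online Pricing for Recurring Multi-User Multi-Item Markets

Claude

*Autonomous unpublished manuscript*

## Abstract

A provider repeatedly offers $M$ items to $N$ users with fixed unknown valuations, makes at most $L$ offers per round, and sees only which offers are accepted. Erginbas et al. (2023) obtain regret $O(NM\log\log(LT))$ in $T$ rounds, the cost of one price search for each user–item pair. Must every pair pay for its own search? We show that it need not when market conditions recur. If the demands and endowments take at most $S$ distinct configurations, in any order, we achieve expected regret

$$O\left(NM\left(1+\frac{\log\log(LT/NM)}{\log(2+NM/D)}\right)\right),\qquad D=SL\log\frac{2(N+M)}{L},$$

for arbitrary valuations. This is never worse in order than the earlier bound, and we prove matching lower bounds in a wide range of parameters. In particular, the stationary market with $n$ unit-demand users and $n$ items has minimax regret $\Theta(n^2(1+\log\log T/\log 2n))$ for $T\ge4n$. This is $\Theta(n^2)$ even for horizons exponential in $n$, and it is attained in polynomial time.

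## 1 Introduction

Learning the fixed valuation of one buyer from posted prices costs regret $\Theta(\log\log T)$ (Kleinberg and Leighton, 2003). Erginbas et al. (2023) extended this problem to markets in which the provider also decides who is offered each item. Their Theorem 1 bounds the regret by $2NM\log\log(LT)+1$. Their Theorem 2 gives a lower bound of $\Omega(NM\log\log(LT/NM))$.

That lower bound rotates the active user and the available items, so that every pair must be traded many times. Many markets instead repeat a limited number of conditions, and most pairs are never worth trading. For such a pair, the provider only needs an upper bound on the valuation that is good enough to rule it out. Near-ties may force this bound to be extremely accurate. By linear programming duality, however, all the required bounds are described by a few numbers.

These numbers cannot simply be estimated from a sample of pairs, because they may hinge on a few exceptional valuations. We instead use a small sample to learn, for each pair, a *distribution* over the location of the required bound. Posting quantiles of this distribution replaces many stages of price search, at constant cost per pair on average.

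### 1.1 Our contributions

- We strengthen the fixed-valuation theorem of Erginbas et al. (2023). Our bound covers every schedule of demands and endowments. It divides the doubly logarithmic term by $\log(2+NM/D)$, down to the floor $NM$.
- We prove a lower bound with a corresponding logarithmic denominator. This determines the minimax regret of all stationary unit-demand markets and of a wide class of recurring markets. For unrestricted schedules, our upper bound also closes the gap between the two earlier theorems.
- Our general algorithm takes exponential time. For any fixed number of configurations we give a polynomial-time version, which has the same order of regret when $N$ and $M$ are polynomially related.

## 2 Related work

**Pricing under fixed valuations.** The closest work is Erginbas et al. (2023), whose bound is the best we know for this model. We keep their rule of allocating according to the upper ends of valuation intervals. Ascending searches with rapidly shrinking steps are due to Kleinberg and Leighton (2003). Contextual pricing (Liu et al., 2021) shares information between items through a linear model of valuations, whereas we assume no structure on valuations.

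**Markets with many traders.** Feng et al. (2026) maximize gains from trade for a homogeneous good with fixed trader types. They obtain regret $O(n\log\log T+n^2)$ with $n$ traders per side. Every trader answers a price in every round of their model, while here each item yields one answer. Gao et al. (1993) find the largest of $n$ numbers from a universe $U$ with $\Theta(n+\log|U|)$ unary queries. Our lower bound rules out the analogous additive rate $n+\log\log T$ for regret.

**Techniques.** Optimism with per-pair indices is standard in combinatorial bandits (Kveton et al., 2015). We discard widths that are small relative to a gap, as in the reverse amortization of Wang and Chen (2017) and the clipping of Simchowitz and Jamieson (2019). Learning from a random subset of labels follows label-efficient prediction (Cesa-Bianchi et al., 2005), and was also suggested by the sampling methods of Clarkson (1995) and Karger et al. (1995). Our weight update uses the function $x^{-1/2}$, a standard calibrator of p-values up to scaling (Vovk and Wang, 2021).

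## 3 Problem setting

**Notation.** Logarithms are to base 2 unless indicated. A *pair* $e=(u,i)$ consists of a user and an item, and $m=NM$ is the number of pairs.

Each pair has a fixed unknown valuation $v_e\in[0,1]$. A *configuration* $c$ specifies integer demands $d_u\ge0$ and a set $\mathcal E$ of available items. Its feasible allocations $\mathcal X(c)$ are the sets of pairs that use each user $u$ at most $d_u$ times, each item of $\mathcal E$ at most once, and no other item. Every configuration has load $\min\{\sum_ud_u,|\mathcal E|\}$ at most $L$, where $1\le L\le M$.

The *schedule* $c_1,\dots,c_T$ is fixed in advance. In round $t$, the provider sees $c_t$, chooses a feasible allocation, and posts a price $p_e^t$ for each of its pairs. The offer is accepted exactly when $p_e^t\le v_e$, and the provider sees each answer. The provider knows $N,M,L,T$.

**Definition 1.** Let $\mathrm{OPT}(c)=\max_{X\in\mathcal X(c)}\sum_{e\in X}v_e$. The regret of a policy $\pi$ is

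$$\mathcal R(T,\pi)=\sum_{t=1}^T\Big(\mathrm{OPT}(c_t)-\sum_{e\text{ offered at }t}p_e^t\,\mathbb 1\{p_e^t\le v_e\}\Big).$$

**Definition 2.** A market is *$S$-recurring* if all $c_t$ belong to a *catalog* of at most $S$ configurations. It is *stationary* if $S=1$. In the *stationary unit-demand market*, all items are available and all $d_u=1$, so $L=\min\{N,M\}$.

Every market is $T$-recurring. We assume $LT\ge4m$, since otherwise every policy has regret below $4m$. We write

$$K=\log\log(LT/m)\ge1.$$

### 3.1 Summary of results

Table 1: Minimax expected regret. The previous upper bound is $O(NM\log\log(LT))$ in every row. Here $\eta>0$ is any constant.

| Market | Minimax regret |
|---|---|
| Stationary, unit demand | $\Theta\big(NM(1+K/\log(2\max\{N,M\}))\big)$ |
| $S$-recurring, $M/L\le S\le(NM/L)^{1-\eta}$ | $\Theta_\eta\big(NM(1+K/\log(2NM/L))\big)$ |
| Unrestricted | $\Theta(NMK)$ |

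## 4 Methodology

The provider keeps an interval $[a_e,b_e]$ containing $v_e$, initially $[0,1]$. Its *width* is $g_e=b_e-a_e$. Each pair moves at its own pace through epochs $0,1,\dots,J$. Given integers $q_j\ge2$, define

$$k_0=2,\qquad k_{j+1}=k_j^{q_j},\qquad w_0=1,\qquad w_j=k_j^{-2}\ \ (j\ge1),\qquad \ell_j=3q_j(k_j-1).$$

We require $q_j\le k_j$ for $j\ge1$. Let $J\ge1$ be the first index with $w_J\le m/(LT)$.

A pair in epoch $j$ has width at most $w_j$. If $j<J$, the pair first *waits*, with its interval frozen. It is then *released* and receives a *forecast* $\mu_{e,j}$, a finitely supported probability distribution on $\mathbb R$. It then *searches*, and enters epoch $j+1$ as soon as its width is at most $w_{j+1}$. In epoch $J$ its price is always $a_e$. All ties are broken by fixed rules.

### 4.1 Searching with a forecast

A searching pair performs consecutive *sweeps*, advancing by one price each time it is offered. An acceptance at price $p$ sets $a_e=p$, and a rejection sets $b_e=p$. With $k=k_j$ and $\mu=\mu_{e,j}$, a sweep has three steps.

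1. **Quantile pass.** Let $[a,b]$ be the current interval and $F=\mu((a,b))$. If $F>0$, post the points $\min\{x:\mu((a,x])\ge iF/k\}$ for $i=1,\dots,k-1$, stopping at the first rejection.
2. **Uniform passes.** Let $[a,a+g]$ be the current interval. Post $a+ig/k$ for $i=1,\dots,k-1$, stopping at the first rejection. If there is none, repeat this step on the new interval.
3. **Rest.** Post $a_e$ for $\lceil1/g_e\rceil$ offers.

### 4.2 Auditing a sample of pairs

Each pair is *marked* for epoch $j$ with probability $q_j^{-4}$, independently across pairs and epochs. A marked pair uses its wait for an *audit*, which determines

$$\underline v_e=w_{j+1}\lfloor v_e/w_{j+1}\rfloor .$$

There are at most $k_j^{2q_j}+1\le k_j^{3q_j}$ candidates for $\underline v_e$ consistent with $[a_e,b_e]$. Each pass of the audit splits the remaining candidates into at most $k_j$ consecutive groups of nearly equal size. It posts the least candidate of each group after the first, in increasing order, until a rejection.

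An audit therefore takes at most $\ell_j$ offers, has at most $3q_j$ rejections, and posts no price below $a_e$. Its answers never change $[a_e,b_e]$. Its result is used only after $\mu_{e,j}$ has been issued.

**Epochs $j\ge1$.** A pair is released once it has been offered $\ell_j$ times in the epoch. A marked pair uses these offers for its audit and is called *audited*. All other offers to waiting pairs are at price $a_e$. This wait is cheap because $\ell_jw_j\le3$.

**Epoch 0.** Here the width is 1, and offering every pair $\ell_0$ times would cost too much. Instead, a pair is released once it has received $\ell_0=3q_0$ *ticks*, which are assigned as follows.

Divide the occurrences of each configuration $c$ into consecutive *cycles* of $\ell_0$ occurrences. At the start of a cycle, choose sets $B^1,\dots,B^{q_0^2}$ in order. Each $B^i$ is a largest allocation in $\mathcal X(c)$ consisting of pairs that are waiting in epoch 0 and lie outside $B^1,\dots,B^{i-1}$. Their union $B$ is the cycle's *batch*. In each round of the cycle, every member of $B$ still waiting in epoch 0 receives a tick.

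Give user $u$ a set of $d_u$ *seats*, and within each $B^i$ place the pairs of $u$ on distinct seats. Two pairs ticked in the same round *clash* if they share an item or a seat. Let $A_t$ be the set of marked pairs ticked in round $t$ that have unfinished audits and clash with no marked pair in that round. This set is feasible, and each of its members makes its next audit offer.

A pair is *audited* in epoch 0 if it is marked and never clashes with a marked pair. Such a pair finishes its audit by its release.

**Algorithm 1** Offerings with forecast-guided search prices

For $t=1,\dots,T$:

1. Choose $X_t\in\arg\max_{X\in\mathcal X(c_t)}\sum_{e\in X}b_e$.
2. Assign the ticks and form $A_t$.
3. Delete from $X_t$ the pairs whose item is used by $A_t$. Then delete as few further pairs as possible to leave room for $A_t$ within the demands. The remaining set $Y_t$ satisfies $|X_t\setminus Y_t|\le2|A_t|$.
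4. Offer $A_t$ at its audit prices and $Y_t$ at the prices described above. Pairs of $Y_t$ that are waiting in epoch 0 have price $a_e=0$.
5. Release, one at a time, the pairs whose wait is over. For each, first issue its forecast. Then, if it was audited, give $\underline v_e$ to the forecaster of that epoch.

### 4.3 Learning the forecasts

Fix an epoch $j$ and put $\epsilon=w_{j+1}$. A *hypothesis* is a matrix

$$h_{ui}=\epsilon+\min_{1\le c\le S}(y^c_u+z^c_i),\qquad y^c_u,z^c_i\in\{0,\epsilon,2\epsilon,\dots,1\}.$$

The *full class* contains all such matrices. When the catalog is known, we index it by $c$ and use the *sparse class*, which has two further restrictions. Coordinates of users with zero demand in $c$, and of items unavailable in $c$, equal 1. Among the other coordinates, each of $y^c$ and $z^c$ has at most $L$ nonzero entries.

Every hypothesis starts the epoch with weight 1. The forecast $\mu_{e,j}$ is the law of $h_e$ when $h$ is drawn in proportion to the weights at the release of $e$. If $e$ was audited, each hypothesis of positive weight then has its weight multiplied by

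$$\begin{cases}\mu_{e,j}\big((\underline v_e,h_e]\big)^{-1/2}&\text{if }h_e>\underline v_e,\\0&\text{otherwise.}\end{cases}\tag{1}$$

This update favors hypotheses that give valid upper bounds and are tighter than most of their competitors.

**Theorem 1 (Upper bound).** *Consider any $S$-recurring market with a known catalog, and let $D=SL\log(2(N+M)/L)$. Run Algorithm 1 with the sparse class and $q_j=\max\{2,\lfloor(m/D)^{1/5}\rfloor\}$. Then, for all valuations,*

$$\mathbb E\,\mathcal R(T,\pi)=O\left(NM\left(1+\frac{\log\log(LT/NM)}{\log(2+NM/D)}\right)\right).$$

*There is also a policy that knows neither the catalog nor $S$ and achieves this bound with $D=S(N+M)$. The implied constants are absolute.*

*Proof.* See Appendix A.2. □

**Theorem 2 (Lower bound).** *If $SL\ge M$, there is an $S$-recurring schedule of load $L$ on which every randomized policy, even one that knows the schedule, has*

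$$\mathbb E\,\mathcal R(T,\pi)=\Omega\left(NM\left(1+\frac{\log\log(LT/NM)}{\log(2+NM/(SL))}\right)\right)$$

*for some valuations. The same bound, with $S=1$, holds in the stationary unit-demand market for all $N$ and $M$.*

*Proof.* See Appendix B.2. □

**Corollary 3.** *The minimax rates in Table 1 hold.*

*Proof.* Put $x=m/L$, so that $D\le SL\log(4x)$. If $S\le x^{1-\eta}$, then $m/D\ge x^\eta/\log(4x)$, and the denominators in both theorems are $\Theta_\eta(\log 2x)$. This gives the second row. It also gives the first, where $S=1$ and $x=\max\{N,M\}$. For the third row take $S=T\ge x$, which makes both denominators $\Theta(1)$. □

### 4.4 Forecasting in polynomial time

A matrix of the form $y_u+z_i$ is determined at $(u,i)$ by its entries at $(u,i')$, $(u',i)$ and $(u',i')$. After the first epoch, the search can afford a list of all predictions made in this way from audited pairs. In the first epoch, it suffices to run update (1) on very small submatrices.

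**Theorem 4 (Efficient upper bound).** *For every fixed $S$, there is a policy that uses $\mathrm{poly}(N,M)$ arithmetic operations per round, does not need the catalog, and in every $S$-recurring market achieves*

$$\mathbb E\,\mathcal R(T,\pi)=O_S\left(NM\left(1+\frac{\log\log(LT/NM)}{\log(2\min\{N,M\})}\right)\right).$$

*Here floors and square roots count as arithmetic operations.*

*Proof.* See Appendix C. □

## 5 Conclusion

When market conditions recur, the pairs can share most of the cost of price search, even though their valuations are unrelated. In a stationary unit-demand market, the regret is constant per pair up to exponentially long horizons.

Our guarantees hold in expectation against schedules fixed in advance, and we have not optimized constants. Theorems 1 and 2 need not match when $SL<M$ outside the stationary unit-demand case, or when $NM/(SL)$ grows more slowly than every power of $\log(2(N+M)/L)$. We also leave open deterministic policies and efficient policies for large $S$. The two stochastic valuation models of Erginbas et al. (2023) are not treated here.

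## A Proofs for the Upper Bound

### A.1 Preliminary Lemmas

In this subsection the forecaster is arbitrary. We require only that $\mu_{e,j}$ be a function of $e$ and of the audit results received earlier in epoch $j$.

We first construct the upper bounds that the provider needs. For a configuration $c$, the allocation problem is a bipartite transportation problem, so its linear relaxation is integral. By duality, there are $y^c_u,z^c_i\ge0$ on the users with positive demand and the available items such that

$$y^c_u+z^c_i\ge v_{ui},\qquad \sum_ud_uy^c_u+\sum_{i\in\mathcal E}z^c_i=\mathrm{OPT}(c).$$

No coordinate exceeds 1, since lowering it to 1 would preserve feasibility and reduce the objective. By complementary slackness, only users and items in a fixed optimal allocation can have nonzero coordinates. There are at most $L$ of each.

Extend $y^c,z^c$ by the value 1 to the remaining users and items. Taking the minimum over the catalog, define

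$$\theta_{ui}=\min_c(y^c_u+z^c_i),\qquad r_e=\theta_e-v_e\in[0,2].$$

Let $g_e^t$ be the width at the start of round $t$. Call $e$ *relevant* in round $t$ if $2g^t_e\ge r_e$. Widths never increase, so a pair that stops being relevant never becomes relevant again.

**Lemma 5.** *In every round, the relevant pairs contribute at least half of $\sum_{e\in X_t}g^t_e$.*

*Proof.* Feasibility of $X_t$ gives $\sum_{X_t}\theta_e\le\mathrm{OPT}(c_t)$. The choice of $X_t$ gives $\mathrm{OPT}(c_t)\le\sum_{X_t}b_e$. Hence $\sum_{X_t}r_e\le\sum_{X_t}(b_e-v_e)\le\sum_{X_t}g_e^t$. The irrelevant pairs contribute at most $\frac12\sum_{X_t}r_e$. □

Put $\rho_{e,j}=\max\{r_e,w_{j+1}\}$, and define the *score* of a forecast by

$$\sigma_{e,j}=\min\left\{2q_j,\ \log_{k_j}\frac1{\mu_{e,j}\big((v_e,\ v_e+k_j^4\rho_{e,j}]\big)}\right\}.$$

Set $\sigma_{e,j}=0$ if $e$ is not released in epoch $j$ within the horizon. The *charge* of an offer is the width of its pair at the start of the round.

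**Lemma 6.** *A sweep has at most two rejections and total charge at most 5. A completed sweep has charge at least 1. At most $\sigma_{e,j}+7$ sweeps of epoch $j$ begin while $e$ is relevant.*

*Proof.* Write $k=k_j$ and $\rho=\rho_{e,j}$. Steps 1 and 2 have at most one rejection each, and step 3 has none. Step 1 has charge at most $(k-1)w_j\le1$. Each uniform pass divides the width by $k$, so step 2 has charge at most $(k-1)w_j\sum_{i\ge0}k^{-i}=kw_j\le2$. A completed step 3 has charge between 1 and 2.

Every completed sweep divides the width by at least $k$, and $w_j/w_{j+1}\le k^{2q_j}$. The epoch thus has at most $2q_j$ sweeps, and we may assume $\sigma_{e,j}<2q_j$.

Each open gap left by the quantiles has mass at most $F/k$. So every quantile pass divides $\mu_{e,j}((a_e,b_e))$ by at least $k$. After quantile pass number $\lfloor\sigma_{e,j}\rfloor+1$, this mass is smaller than the mass of $(v_e,v_e+k^4\rho]$. Since $a_e\le v_e$, it follows that $b_e\le v_e+k^4\rho$.

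The next step 2 keeps this upper end $b$ until it rejects a price $p$. If the final pass starts at width $g$, then $v_e<p\le b-g/k$. The new width is therefore $g/k<b-v_e\le k^4\rho$. Six more sweeps reduce it to at most $\rho/4$. If $\rho=r_e$, the pair is then irrelevant. If $\rho=w_{j+1}$, the epoch has ended. □

**Lemma 7.** *Let $W_0$ count the occurrences $(t,e)$ with $e\in X_t$ waiting in epoch 0. Then*

$$W_0\le\min\{3q_0SL+9m,\ 9q_0^2m\}.$$

*Proof.* The set of pairs waiting in epoch 0 only shrinks, and subsets of feasible allocations are feasible. So in each round of a cycle, $X_t$ contains at most $|B^1|$ such pairs. This gives $W_0\le\ell_0\sum_{\rm cycles}|B^1|$.

A pair receives a tick whenever it joins a batch, so $\sum_{\rm cycles}|B|\le\ell_0m$. Since $|B^1|\le|B|$, the second bound follows.

For the first bound, consider a completed cycle with batch $B$. All members of $B$ have been released. Hence the first allocation chosen in the next cycle of the same configuration was eligible when $B^{q_0^2}$ was chosen. Its size is at most $|B^{q_0^2}|\le|B|/q_0^2$. The first cycle of each configuration has $|B^1|\le L$. Therefore

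$$W_0\le\ell_0\big(SL+\ell_0m/q_0^2\big)=3q_0SL+9m.\qquad\square$$

Let $\mathcal V_j$ be the set of pairs that are released and audited in epoch $j$, so that $\mathbb E|\mathcal V_j|\le m/q_j^4$. Define

$$\Sigma_j=q_j^4\;\mathbb E\sum_{e\in\mathcal V_j}\sigma_{e,j}.$$

**Lemma 8.** *For every $j<J$, we have $\mathbb E\sum_e\sigma_{e,j}\le\Sigma_j+12m$.*

*Proof.* Let $j\ge1$, and fix all marks except that of $e$ for epoch $j$. Until $\mu_{e,j}$ is issued, this mark affects only the prices and answers of $e$ during its wait. These affect no interval, allocation, release or forecast. So $\sigma_{e,j}$ is independent of the mark, and $\mathbb E\sum_e\sigma_{e,j}=\Sigma_j$.

In epoch 0, the ticks, the clashes and the order of release depend only on the schedule. Each $B^i$ uses an item or seat at most once. A pair $e$ therefore clashes with at most $2q_0^2\ell_0=6q_0^3$ other pairs, which we call its rivals. Let $G_e$ be the event that no rival is marked. Its complement has probability at most $6/q_0$, so it contributes at most $2q_0\cdot6/q_0=12$ to $\mathbb E\sigma_{e,0}$.

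Now fix the epoch-0 marks of all other pairs so that $G_e$ holds. The mark of $e$ does not affect which other pairs are audited: its rivals are unmarked, and the remaining pairs never clash with it. The mark thus does not affect $\sigma_{e,0}$. Also, if $e$ is released, it is audited exactly when it is marked. Hence

$$\mathbb E[\sigma_{e,0}\mathbb 1_{G_e}]=q_0^4\,\mathbb E[\sigma_{e,0}\mathbb 1\{e\in\mathcal V_0\}].$$

Summing over $e$ completes the proof. □

**Lemma 9.** *Algorithm 1 satisfies*

$$\mathbb E\,\mathcal R(T,\pi)=O\Big(mJ+\min\{q_0SL,\ q_0^2m\}+\sum_{j<J}\Sigma_j\Big).$$

*Proof.* Let $W=\sum_t\sum_{e\in X_t}g^t_e$ and $Z=\sum_t|X_t\setminus Y_t|$. Let $Q$ count the rejected offers in the sets $Y_t$. We have $\mathrm{OPT}(c_t)\le\sum_{X_t}b_e$, and every accepted pair of $Y_t$ pays at least $a_e$. Therefore

$$\mathcal R(T,\pi)\le W+Z+Q.$$

A marked pair belongs to at most $3q_0$ of the sets $A_t$, so $\mathbb EZ\le6m/q_0^3\le m$.

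Audits cause at most $\sum_{j<J}3m/q_j^3\le mJ$ rejections in expectation. By Lemma 6 there are at most $W$ completed sweeps. There are at most $mJ$ incomplete sweeps, one for each pair and epoch. Thus $\mathbb EQ\le2\,\mathbb EW+3mJ$.

By Lemma 5, $W$ is at most twice the contribution of relevant pairs. That contribution has five parts:

- Deleted pairs contribute at most $Z$.
- Pairs waiting in epoch 0 contribute at most $W_0$.
- Offers during later waits contribute at most $m\sum_{1\le j<J}\ell_jw_j\le3mJ$.
- Offers during searches contribute at most $5\sum_{j<J}\sum_e(\sigma_{e,j}+7)$, by Lemma 6.
- Offers in epoch $J$ contribute at most $LTw_J\le m$.

Taking expectations and applying Lemmas 7 and 8 proves the claim. □

**Lemma 10.** *Suppose that update (1) is run in epoch $j$ with the full or sparse class $\mathcal H$. Then*

$$\sum_{e\in\mathcal V_j}\sigma_{e,j}\le2|\mathcal V_j|+2\log_{k_j}|\mathcal H|.$$

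*The same holds for a forecaster restricted to a submatrix, with the class and the audited pairs restricted accordingly.*

*Proof.* Round all dual coordinates up to multiples of $\epsilon=w_{j+1}$, repeating a configuration if there are fewer than $S$. This gives a hypothesis $h^*\in\mathcal H$ with $\theta_e+\epsilon\le h_e^*\le\theta_e+3\epsilon$. In particular,

$$v_e<h_e^*\le v_e+4\rho_{e,j}.\tag{2}$$

All hypothesis entries are multiples of $\epsilon$, so replacing $\underline v_e$ by $v_e$ in (1) changes nothing.

Consider one update. Let $f_1,f_2,\dots$ be the masses of the atoms of $\mu_{e,j}$ above $v_e$, from left to right. Put $P_i=f_1+\dots+f_i$ and $P_0=0$. The total weight is multiplied by

$$\sum_i\frac{f_i}{\sqrt{P_i}}\le2\sum_i\big(\sqrt{P_i}-\sqrt{P_{i-1}}\big)\le2.$$

Comparing the final weight of $h^*$ with the total weight gives

$$\prod_{e\in\mathcal V_j}\mu_{e,j}\big((v_e,h_e^*]\big)^{-1/2}\le2^{|\mathcal V_j|}\,|\mathcal H|.$$

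Take logarithms to base $k_j\ge2$ and use (2). The argument is unchanged on a submatrix. □

### A.2 Proof of Theorem 1

Use the sparse class when $D=SL\log(2(N+M)/L)$. Use the full class when $D=S(N+M)$, assuming for now that $S$ is known. In both cases $D\ge SL$.

Let $q=\max\{2,\lfloor(m/D)^{1/5}\rfloor\}$ be the common value of the $q_j$. For $j\ge1$ we have $k_j\ge2^q\ge q$, as required, and $\log(1/w_j)=2q^j$. Hence

$$J\le1+K/\log q,\qquad \log q=\Theta(\log(2+m/D)).$$

It suffices to show that the expected regret is $O(mJ)$. If $q=2$, every score is at most 4, and this follows directly from Lemma 9. So assume $q>2$, which gives $Dq^5\le m$.

We bound the size of the class in epoch $j$. In the sparse class, each of the $2S$ vectors has at most

$$\sum_{i\le L}\binom{N+M}{i}\epsilon^{-i}\le\left(\frac{3(N+M)}{L\epsilon}\right)^L$$

possible values. Put $\lambda=\log(2(N+M)/L)\ge1$ and $x=\log(1/\epsilon)\ge2$. Then

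$$\log|\mathcal H|\le2SL(\lambda+1+x)\le4SL\lambda x=4Dx.$$

The full class has at most $(1+1/\epsilon)^{S(N+M)}$ members, so it also satisfies $\log|\mathcal H|\le4Dx$.

Since $x=2q\log k_j$, Lemma 10 gives $\Sigma_j\le2m+16Dq^5\le18m$. Also $qSL\le qD\le m$. Lemma 9 now gives expected regret $O(mJ)$.

It remains to remove the knowledge of $S$ for the full class. We may assume $S\le T$. Define the nonincreasing function

$$\beta(s)=\min\Big\{K,\ \log\Big(2+\frac m{s(N+M)}\Big)\Big\}.$$

The bound just proved for parameter $s$ has order $mK/\beta(s)$. It also holds for runs stopped early, because the regret of every round is nonnegative.

Start with the guess 0. Whenever the number $s$ of distinct configurations seen so far, including the current one, exceeds the guess, restart the algorithm. The new guess is the largest $\hat s\le T$ with $\beta(\hat s)\ge\beta(s)/2$.

The restart times depend only on the schedule. The run started at count $s$ costs $O(mK/\beta(s))$ in expectation. From one restart to the next, $\beta(s)$ falls by a factor greater than 2, and it always remains at least $\beta(S)$. The costs therefore sum to $O(mK/\beta(S))$. □

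## B Proofs for the Lower Bound

### B.1 A Market with One Item

For an integer $n\ge1$, define $\delta_0=0$, $\delta_1=1/4$ and, for $j\ge1$,

$$t_j=2^{j-1}n/\delta_j,\qquad\delta_{j+1}=\delta_j/(4t_j^n).$$

Consider one item and a set $U$ of $n$ users, possibly among other users. Draw three independent variables:

- a base value $\zeta$, uniform on $[1/2,3/4)$;
- a *favored user*, uniform on $U$;
- a level $\kappa\ge0$ with $\mathbb P(\kappa=j)=2^{-j-1}$.

The favored user has valuation $\zeta+\delta_\kappa$, and all other users have valuation $\zeta$.

**Lemma 11.** *Over $\tau\ge4n$ rounds, every policy for this market has expected regret at least*

$$\frac{3n}{32}\max\left\{1,\ \frac{\log\log\tau}{2\log(n+3)}\right\}.$$

*Proof.* By conditioning on its randomness, we may assume that the policy is deterministic. The *null run* is its run when all valuations equal $\zeta$. A *$j$-test* is an offer in the null run at a price in $(\zeta,\zeta+\delta_j]$.

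Fix $j\ge1$ with $t_j\le\tau$. Let $\alpha_j$ be the probability that the first $t_j$ rounds contain fewer than $n/2$ $j$-tests. Let $\nu_j$ count the $j$-tests that are not $(j+1)$-tests.

*The cost of testing too little.* Suppose that $\kappa=j$ and the favored user receives no $j$-test by round $t_j$. The actual run then agrees with the null run for $t_j$ rounds, and it loses at least $\delta_j$ in each. The event $\kappa=j$ therefore contributes at least

$$2^{-j-1}\cdot\frac{\alpha_j}2\cdot\delta_jt_j=\frac{n\alpha_j}8\tag{3}$$

to the expected regret.

*Finer tests are unlikely to come early.* Let $\mathcal B_j$ be the event that $\nu_j<n/2$ and a $(j+1)$-test occurs by round $t_j$. We claim that $\mathbb P(\mathcal B_j)\le1/4$.

Partition $[1/2,3/4)$ into half-open cells of length $\delta_j$, and condition on the cell containing $\zeta$. This determines the answers to all prices outside the cell. Every rejected price inside the cell is a $j$-test.

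On $\mathcal B_j$, let $t$ be the round of the first $(j+1)$-test. Let $I$ be the set of earlier rounds with a rejected price inside the cell. Then $|I|\le\nu_j<n/2$, so $I\cup\{t\}$ is a nonempty subset of $\{1,\dots,t_j\}$ of size at most $n$. There are at most $t_j^n$ such sets.

Each such set determines $t$ and all answers before round $t$, and hence the price $p$ of round $t$. A $(j+1)$-test requires $\zeta\in[p-\delta_{j+1},p)$. The conditional probability of $\mathcal B_j$ is thus at most $t_j^n\delta_{j+1}/\delta_j=1/4$.

*The cost of testing.* If there are at least $n/2$ $j$-tests by round $t_j$, then $\nu_j\ge n/2$ or $\mathcal B_j$ occurs. Hence $\mathbb P(\nu_j\ge n/2)\ge3/4-\alpha_j$. When $\kappa=0$, each offer counted by $\nu_j$ is rejected and loses at least $1/2$. These offers contribute at least

$$\frac12\cdot\frac12\cdot\frac n2\Big(\frac34-\alpha_j\Big)=\frac n8\Big(\frac34-\alpha_j\Big)\tag{4}$$

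to the expected regret.

The events $\kappa=j$ are disjoint, and different $\nu_j$ count different offers. Adding (3) and (4) therefore gives $3n/32$ for each $j$ with $t_j\le\tau$.

Let $J'$ be the number of such $j$. Since $t_1=4n$, we have $J'\ge1$. Since $t_{j+1}=8t_j^{n+1}\le t_j^{n+3}$, we have $\tau<(4n)^{(n+3)^{J'}}$. Using $\log(4n)\le n+3$, we conclude that $\log\log\tau\le2J'\log(n+3)$. □

### B.2 Proof of Theorem 2

**The case $SL\ge M$.** Form $G=\lfloor M/L\rfloor\le S$ disjoint groups of $L$ items. Form $H=\min\{N,\lfloor S/G\rfloor\}$ disjoint groups of $n=\lfloor N/H\rfloor$ users.

For each item group and user group, create a configuration in which exactly those items are available, those users have demand $L$, and all other users have demand 0. There are $GH\le S$ configurations, each of load $L$. The schedule cycles through them.

The demands of active users never bind. The regret is therefore a sum over $GHL$ one-item markets, one for each grouped item and user group, and these markets use disjoint sets of pairs. Draw their valuations independently as in Lemma 11, and set all other valuations to 0. Conditional on the valuations of the other markets, the provider's policy induces a policy for any one of them.

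Since $GHn\le m/L$, each market is played for at least $\tau=\lfloor nLT/m\rfloor$ rounds. We have $\tau\ge4n$ and $\log\log\tau=\Omega(K)$. Moreover, $GHLn\ge m/4$.

If $H=N$, then $n=1$. Otherwise $H\ge S/(2G)\ge SL/(2M)$, so $n\le2m/(SL)$. In both cases $\log(n+3)=O(\log(2+m/(SL)))$.

Summing Lemma 11 over the markets gives the claimed bound on average over the valuations. It therefore holds for some fixed valuations.

**The stationary unit-demand market.** An action is a matching with one price on each of its pairs, so users and items play symmetric roles. Assume $N\ge M$, so that $L=M$ and $T\ge4N$.

Let $M'=\lceil M/2\rceil$ and $n=N-M'+1\in[N/2,N]$. Give $M'$ items independent base values and levels as in Lemma 11. Choose their favored users by an independent, uniformly random injection. All other items have valuation 0.

The favored users are distinct, so the optimal revenue per round is $\sum_i\max_uv_{ui}$. The regret again splits over the items. Conditional on all draws for the other items, the favored user of a given item is uniform on a set of $n$ users. Lemma 11 applies to each of the $M'$ items with $\tau=T$. Since $M'n\ge m/4$, $n\le m/L$ and $\log\log T\ge K$, the claim follows. □

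## C Proof of Theorem 4

Let $n=\min\{N,M\}$. If $n$ is below a sufficiently large constant, use $q_j=2$ and any fixed forecast. Lemma 9 gives regret $O(mK)$, which suffices. Otherwise set

$$q_0=\lfloor(\log n)^{1/7}\rfloor,\qquad\bar q=\lfloor n^{1/12}\rfloor,\qquad q_j=\min\{k_j,\bar q\}\quad(j\ge1).$$

For large $n$ we have $k_1=2^{q_0}\ge\log n$, so $k_2\ge2^{q_1}\ge\bar q$. Thus $q_j=\bar q$ for $j\ge2$, and $J\le3+K/\log\bar q$. Also $q_0SL\le Sm$. By Lemma 9, it suffices to give efficient forecasters with $\Sigma_j=O(Sm)$ for every $j$.

For $s\le n$, an *$s$-tiling* partitions the users and the items into groups of between $s$ and $2s$ members. Its *tiles* are the products of a user group and an item group. There are at most $m/s^2$ tiles.

**Epoch 0.** Take $s=q_0^5$, and run update (1) separately on each tile with the full class. Each class satisfies

$$\log|\mathcal H|\le4sS\log(2^{2q_0}+1)\le12Sq_0^6=o(\log n),$$

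so it can be enumerated in polynomial time. Summing Lemma 10 over the tiles gives

$$\sum_{e\in\mathcal V_0}\sigma_{e,0}\le2|\mathcal V_0|+24Sm/q_0^4.$$

Hence $\Sigma_0=O(Sm)$.

**Epochs $j\ge1$.** Write $q=q_j$ and $k=k_j\ge q$, and take $s=q^{12}\le n$. Let $\Gamma=\{k^{-2q},k^{-2q+1},\dots,1,k\}$, so that $|\Gamma|\le3q$.

At the release of $e=(u,i)$, consider every $(u',i')$ in its tile for which $(u,i')$, $(u',i)$ and $(u',i')$ have already been released and audited in this epoch. Let $\mu_{e,j}$ be uniform on the list of all numbers

$$\underline v_{ui'}+\underline v_{u'i}-\underline v_{u'i'}+5\gamma,\qquad\gamma\in\Gamma.\tag{5}$$

If the list is empty, use the point mass at 0. The list has at most $4s^2\cdot3q=12q^{25}\le k^{29}$ entries.

For the analysis, give each pair $e$ a *type* $(c,\gamma)$. Here $c$ is a configuration attaining the minimum that defines $\theta_e$, and $\gamma$ is the least element of $\Gamma$ with $\gamma\ge\rho_{e,j}$. There are at most $3qS$ types. For a pair of type $(c,\gamma)$,

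$$\gamma\le k\rho_{e,j},\qquad 0\le\theta_e-v_e\le\gamma,\qquad0\le\theta_e-\underline v_e\le2\gamma.$$

Call a released pair $e$ a *hit* if, for some $(u',i')$ in (5), all three pairs used have the type $(c,\gamma)$ of $e$. The common configuration gives $\theta_{ui'}+\theta_{u'i}-\theta_{u'i'}=\theta_e$. The corresponding list entry therefore lies in

$$[\theta_e+\gamma,\ \theta_e+7\gamma]\subseteq(v_e,\ v_e+8\gamma]\subseteq(v_e,\ v_e+k^4\rho_{e,j}].$$

So every hit has score at most 29.

Now fix a tile and a type. View the pairs of $\mathcal V_j$ in this tile that have this type and are not hits as edges of a bipartite graph. This graph has no 4-cycle, because the last pair of such a cycle to be released would be a hit.

A bipartite graph with at most $x$ vertices on each side and no 4-cycle has at most $x^{3/2}+x$ edges (Kővári et al., 1954). With $x=2s$, this is at most $5s^{3/2}$. Every score is at most $2q$, so

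$$\sum_{e\in\mathcal V_j}\sigma_{e,j}\le29|\mathcal V_j|+2q\cdot\frac m{s^2}\cdot3qS\cdot5s^{3/2}=29|\mathcal V_j|+\frac{30Sm}{q^4}.$$

Hence $\Sigma_j=O(Sm)$, which proves the regret bound.

Finally, a round solves at most $q_0^2+1$ bipartite allocation problems and releases at most $m$ pairs. Each forecast has polynomial support, and each posted quantile can be computed when it is needed. The work per round is therefore polynomial in $N$ and $M$. □
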